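# The Value of Extra Coordinates in Differentially Private Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private learner minimizes a ridge-regularized convex loss. It is compared with the best $s^*$-sparse model, but may itself use $s\ge s^*$ coordinates. We determine how the optimal excess empirical risk depends on $s$ in high dimension, and find three thresholds. At $s=s^*+1$, the rate improves from $1/(n\epsilon)$ to $1/(n\epsilon)^2$. At $s=2s^*$, and no earlier, the faster rate becomes independent of the condition number $\kappa$. Below $s=\kappa s^*$, approximate differential privacy has the same rate as pure differential privacy, while just above it a polynomial-time algorithm reduces the dependence on sparsity from $s^{*3}$ to $s^{*2}$. Our upper and lower bounds match up to constants for every $s$ under pure privacy, and below the third threshold under approximate privacy.

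## 1 Introduction

Sparsity makes it possible to learn from sensitive data that have more features than examples. Wang and Gu (2019b) approach this task through the problem

$$
\min_{\theta\in\mathbb R^d}\ f_S(\theta):=\frac1n\sum_{i=1}^n\ell_i(\theta)+\frac\lambda2\|\theta\|_2^2\quad\text{subject to}\quad\|\theta\|_0\le s,\tag{1.1}
$$

where $\ell_i$ is the loss on the $i$-th example of a dataset $S$. Gradients are bounded only in the $\ell_\infty$-norm, by $\gamma$. The ridge term supplies curvature without any eigenvalue condition on the data.

Their analysis has a target sparsity $s^*$ and a working sparsity $s\ge C\kappa^2s^*$, where $\kappa$ is the condition number of $f_S$. A similar gap appears in other private hard thresholding methods (Wang and Gu, 2019a; Cai et al., 2020, 2021). It comes from the non-private analysis of Jain et al. (2014), where it pays for efficient computation. Without privacy and with unlimited time, $s=s^*$ suffices.

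There is a reason to expect that the gap also matters for privacy. Wang and Gu (2019b) calibrate their noise to a bound $\sqrt{2s}\gamma/(n\lambda)$ on the sensitivity of the minimizer $\theta_{\min}$ of (1.1). They derive it from the inequality $\langle\nabla f_S(\theta_{\min}),\theta-\theta_{\min}\rangle\ge0$, which requires a convex feasible set. The bound is in fact false. Let $s=1$ and let $n$ be odd. Give $(n+1)/2$ examples the loss $-\gamma\theta_1$ and the others the loss $-\gamma\theta_2$. Changing one example moves the minimizer to the other axis, a distance of at least $\gamma/(\sqrt2\lambda)$. However, a learner allowed a second coordinate could keep both features and would never have to break the tie.

We therefore ask: *how many extra coordinates does privacy itself require, and how much does each one help?* Write

$$
k=s^*,\qquad t=s-k,\qquad r=\max\{2k-s,0\},\qquad x=\frac{\log d}{n\epsilon},
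$$

and define, with $1/0=\infty$,

$$
\Phi(x)=\frac{\gamma^2}{\lambda}\left[k^3x^2+\min\left\{r^2x,\ \frac{\kappa kr^3}{t}x^2\right\}\right].\tag{1.2}
$$

Our contributions are the following, and Table 1 lists the resulting regimes.

- We give an $\epsilon$-differentially private algorithm whose excess risk over the best $k$-sparse model is $O(\Phi(x))$ for every $s\ge k$, when $\log n=O(\log d)$. To our knowledge, earlier $1/(n\epsilon)^2$ guarantees with logarithmic dependence on $d$ need either $s$ of order $\kappa^2k$ or a nearly sparse unconstrained (empirical or population) minimizer. Ours needs one extra coordinate.
- We prove a matching lower bound. It holds for all $s$ under pure privacy, and for $s\le(1-\zeta)\kappa k$ under approximate privacy, for any fixed $\zeta>0$.
- We give a polynomial-time $(\epsilon,\delta)$-private algorithm that goes below this lower bound when $s\ge(1+\zeta)\kappa k$ and $k\gg\kappa\log(1/\delta)$. Thus a sparsity ratio of $\kappa$, with leading constant one, is necessary and sufficient for quadratic dependence on $k$. The necessity uses no complexity assumption.

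**Table 1.** Minimax excess risk in units of $\gamma^2/\lambda$, under the conditions of Section 4. The first four rows hold for pure privacy, and for approximate privacy when $s\le(1-\zeta)\kappa k$.

| Output sparsity | Excess risk |
|---|---|
| $s=k$ | $\Theta(k^2x)$ |
| $s=k+t$, $1\le t\le k/2$ | $\Theta(\min\{k^2x,\ \kappa k^4x^2/t\})$ |
| $s=2k-r$, $1\le r\le k/2$ | $\Theta(k^3x^2+\min\{r^2x,\ \kappa r^3x^2\})$ |
| $s\ge2k$ | $\Theta(k^3x^2)$ |
| $s\ge(1+\zeta)\kappa k$, $\delta>0$ | $O(\kappa k^2x^2\log(1/\delta))$, in polynomial time |

**Notation.** The set of vectors with at most $j$ nonzero entries is $\Sigma_j$, and $\|\cdot\|$ is the Euclidean norm. For $T\subseteq[d]$, $p_T$ is the restriction of a vector $p$ to $T$, and $p(T)=\sum_{i\in T}p_i$. We write $[a]_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants. Throughout, $1\le k\le s\le d$, $n\ge2$ and $0<\epsilon\le1$. The excess risk is

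$$\mathcal E_S(\theta)=f_S(\theta)-\min_{u\in\Sigma_k}f_S(u).$$

We omit the subscript $S$ when the dataset is fixed.

### 1.1 Additional Related Work

Bassily et al. (2014) established the $1/(n\epsilon)^2$ rate for strongly convex losses on convex sets. Work on private sparse learning includes support selection (Kifer et al., 2012; Gu and Cai, 2026), $\ell_1$ constraints (Talwar et al., 2015) and noisy hard thresholding (Cai et al., 2020, 2021; Hu et al., 2022). For well-conditioned models, Cai et al. obtain a privacy cost of $k^2x^2\log(1/\delta)$ in squared parameter error, up to powers of $\log n$. Mangold et al. (2023) analyze private greedy coordinate descent. Their sparse guarantee assumes a nearly sparse global minimizer and sparse iterates. None of these papers determines the risk as a function of output sparsity.

Without privacy, $s=O(\kappa k)$ is achievable efficiently (Liu and Barber, 2020; Axiotis and Sviridenko, 2021). Lin et al. (2026) show that the exponent of $\kappa$ cannot be reduced in polynomial time, under a small-set expansion hypothesis. Their hard objectives, like ours, combine a convex penalty, a ridge term and a linear reward on all coordinates.

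We use several existing ideas. Replacing a non-convex class by segments between its members is the star method of Audibert (2007), and Lemma A.1 is the strongly convex form of an inequality of Liang et al. (2015). Our normalized scores are in the spirit of Raskhodnikova and Smith (2016) and Asi and Duchi (2020). Random sparsification goes back to Maurey (see Shalev-Shwartz et al., 2010). Our efficient algorithm combines private greedy coordinate selection with the $k$-support relaxation (Argyriou et al., 2012; Pilanci et al., 2015). Lemma A.4 is a list version, with a direct proof, of the selection lower bounds of Bafna and Ullman (2017) and Steinke and Ullman (2017).

## 2 Preliminaries

**Definition 2.1.** A differentiable function $f$ is *$\beta$-smooth* if
$$f(\theta+v)\le f(\theta)+\langle\nabla f(\theta),v\rangle+\tfrac\beta2\|v\|^2$$
for all $\theta,v$. It is *pairwise $\beta$-smooth* if this holds for all $\theta$ and all $v\in\Sigma_2$.

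**Definition 2.2** (Dwork et al., 2006). Two datasets are adjacent if they differ in one example. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for all adjacent $S,S'$ and all events $O$. We write $\epsilon$-DP when $\delta=0$.

**Lemma 2.3** (McSherry and Talwar, 2007). Let $W$ be finite. Suppose each score $q_S(w)$ has sensitivity $\Delta_q$, meaning that it changes by at most $\Delta_q$ between adjacent datasets. The exponential mechanism, which samples $\hat w$ with probability proportional to $\exp(\epsilon q_S(w)/(2\Delta_q))$, is $\epsilon$-DP. Its *gap* $Z=\max_wq_S(w)-q_S(\hat w)$ satisfies
$$\mathbb P\big[Z>2\Delta_q(\log|W|+y)/\epsilon\big]\le e^{-y}\qquad(y\ge0).$$
In particular, $\mathbb EZ^2\le C(\Delta_q\log(e|W|)/\epsilon)^2$.

**Lemma 2.4** (Dwork and Roth, 2014; Bun and Steinke, 2016). An adaptive composition of $\epsilon_j$-DP mechanisms is $\sum_j\epsilon_j$-DP. For every $\delta\in(0,1)$ it is also $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP, where $\varrho=\frac12\sum_j\epsilon_j^2$. An $(\epsilon,\delta)$-DP mechanism is $(g\epsilon,ge^{g\epsilon}\delta)$-DP with respect to changes of $g$ examples.

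We also use pivotal sampling (Deville and Tillé, 1998; Srinivasan, 2001). Appendix C describes the procedure and proves the following form of its guarantee.

**Lemma 2.5.** Given $z\in\mathbb R^d$, $J\subseteq[d]$ and $p\in(0,1]^J$, one can efficiently sample a vector $w$ with the following properties. It agrees with $z$ outside $J$. On $J$ it has $w_i\in\{0,z_i/p_i\}$, with at most $\lceil p(J)\rceil$ nonzero entries. For every pairwise $\beta$-smooth $f$,
$$\mathbb Ef(w)\le f(z)+\frac\beta2\sum_{i\in J}z_i^2(1/p_i-1).$$

## 3 The Proposed Algorithms

Put $\Delta=2\gamma/n$. For the first algorithm, replace $s$ by $\min\{s,2k\}$, so that $k=r+t$ and $s=r+2t$. Define

$$
\mathcal B=[-\gamma/\lambda,\gamma/\lambda]^d,\qquad\mathcal G=\Sigma_s\cap\mathcal B\cap\tfrac{\gamma}{\lambda n^2}\mathbb Z^d,\qquad U=\mathcal G\cap\Sigma_k.
$$

For a set $I$ of $r$ coordinates, let $U_I=\{u\in U:|\mathrm{supp}(u)\setminus I|\le t\}$. Every segment between two points of $U_I$ lies in $\Sigma_s$.

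> **Algorithm 1 (Anchor, Merge, Improve)**
>
> 1. Select an $r$-set $I$ by the exponential mechanism with budget $\epsilon/3$, sensitivity $\Delta$ and score $-\rho_S(I)$, where
> $$\rho_S(I)=\min_{u\in U_I}\ \max_{v\in U\setminus\{u\}}\frac{[f_S(u)-f_S(v)]_+}{\|u-v\|_1}.$$
> 2. Set $\theta^{(1)}=\mathrm{Compare}(U_I)$.
> 3. Output $\theta^{(2)}=\mathrm{Compare}(\{\theta^{(1)}\})$.

> **Algorithm 2 ($\mathrm{Compare}(V)$, for nonempty $V\subseteq\mathcal G$)**
>
> 1. Let $\nu=\lambda/36$. For $w\in\mathcal G$ and $v\in V$, let $\psi_S(w,v)$ be the unique real solution $\psi$ of
> $$f_S(v)-f_S(w)-\nu\|v-w\|^2=\psi\|v-w\|+\psi|\psi|/\nu.\tag{3.1}$$
> 2. Select $w\in\mathcal G$ by the exponential mechanism with budget $\epsilon/3$, sensitivity $\sqrt{2s}\Delta$ and score $\min_{v\in V}\psi_S(w,v)$.

The first step finds a class containing a model whose error is a small multiple of its distance from the optimum. The second competes with that whole class at the fast rate. If the distance from the optimum is large, the extra coordinates permit a local improvement that is quadratic in this distance. The third step recovers a constant fraction of that improvement.

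The efficient algorithm uses a data-independent penalty. For $\zeta\in(0,1]$, let $\lambda'=\lambda/(1+\zeta)$ and

$$
\tau(\theta)=\min_{|B|<k}\frac{\|\theta_{B^c}\|_1}{k-|B|},\qquad\omega(\theta)=\frac12\sum_i|\theta_i|\big[\tau(\theta)-|\theta_i|\big]_+,\qquad\Psi_S=f_S+\lambda'\omega.
$$

Both $\tau$ and $\omega$ can be computed by sorting, and $\|\theta\|^2+2\omega(\theta)$ is the squared $k$-support norm. Given a smoothness bound $\beta=\kappa\lambda$, set

$$
\mu=\frac{\zeta\lambda}{7k},\qquad m=\Big\lceil\frac{24\beta}\mu\Big\rceil,\qquad\epsilon_\circ=\frac{\epsilon}{3\sqrt{m\log(1/\delta)}},
$$
$$
E_j=4^{-j}\frac{k\gamma^2}\lambda,\qquad E_*=\frac{64\Delta^2\log^2((2d+1)n^4)}{\mu\epsilon_\circ^2}.
$$

Let $j_*$ be the largest $j\ge0$ with $E_j\ge E_*$, or $0$ if there is none.

> **Algorithm 3 (Descend and Round)**
>
> 1. Start at $\theta=0$.
> 2. For $j=1,\dots,j_*$, put $\xi_j=\sqrt{\mu E_j}/(2\beta)$ and repeat the following $m$ times. Select $v\in\{0,\pm e_1,\dots,\pm e_d\}$ by the exponential mechanism with budget $2^{j-j_*}\epsilon_\circ$, sensitivity $\Delta$ and score $(\Psi_S(\theta)-\Psi_S(\theta+\xi_jv))/\xi_j$. Replace $\theta$ by $\theta+\xi_jv$.
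> 3. If $\tau(\theta)=0$, output $\theta$. Otherwise output the vector of Lemma 2.5 with $z=\theta$, $J=\mathrm{supp}(\theta)$ and $p_i=\min\{1,(1+\zeta)\kappa|\theta_i|/\tau(\theta)\}$.

## 4 Main Results

We identify each example with its loss function and use two conditions. Privacy will depend only on the first.

**Condition 4.1.** Every loss $\ell_i$ is convex and differentiable, and $\|\nabla\ell_i(\theta)\|_\infty\le\gamma$ for all $\theta$.

**Condition 4.2.** The objective $f_S$ is pairwise $\beta$-smooth. We write $\kappa=\beta/\lambda$.

Define the minimax risk
$$\mathcal R_{\epsilon,\delta}(s)=\inf_{\mathcal M}\sup_S\mathbb E\,\mathcal E_S(\mathcal M(S)).$$
The infimum is over $(\epsilon,\delta)$-DP mechanisms with values in $\Sigma_s$, and the supremum is over datasets satisfying both conditions.

### 4.1 Results for Generic Models

**Theorem 4.3.** Under Condition 4.1, Algorithm 1 is $\epsilon$-DP and its output is $s$-sparse. If Condition 4.2 also holds, then
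$$\mathbb E\big[\mathcal E_S(\theta^{(2)})\big]_+\le C\,\Phi\Big(\frac{\log(nd)}{n\epsilon}\Big).$$
Without Condition 4.2, the same bound holds with the minimum in (1.2) replaced by its first entry.

The next theorem shows that every term of this bound is needed.

**Theorem 4.4.** Suppose $\kappa\ge2$, $d\ge\max\{C,(2k)^4\}$ and $n\epsilon\ge k\log d$.

(a) For every $s$, $\ \mathcal R_{\epsilon,0}(s)\ge c\,\Phi(x)$.

(b) Let $\zeta\in(0,1)$ and $s\le(1-\zeta)\kappa k$. If $d\ge(2s)^4$, $k\log d\ge C\zeta^{-2}\log(2s)$ and $\delta\le c\zeta/n$, then $\mathcal R_{\epsilon,\delta}(s)\ge c\,\zeta^3\Phi(x)$.

Both bounds hold even if $f_S$ is required to be $\beta$-smooth in all directions.

**Remark 4.5.** When $\log n=O(\log d)$, the two theorems match up to constants, including the logarithms. For fixed $k$ and $\kappa$, the rate is $x$ at $s=k$ and $x^2$ at $s=k+1$. If $\kappa$ is unrestricted, a term of order $x$ survives at $s=2k-1$ and disappears at $s=2k$. Algorithm 1 attains these rates without knowing $\kappa$. As in Wang and Gu (2019b), smoothness is a condition on the averaged objective. Individual losses in the hard instances may be less smooth.

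**Theorem 4.6.** Let $\zeta\in(0,1]$, $0<\delta\le1/e$ and $s\ge(1+\zeta)\kappa k$. Under Condition 4.1, Algorithm 3 is $(\epsilon,\delta)$-DP, its output $\hat\theta$ is $s$-sparse, and it evaluates $\Psi_S$ at $O(\zeta^{-1}\kappa kd\log n)$ points. If Condition 4.2 also holds, then
$$\mathbb E\,\mathcal E_S(\hat\theta)\le C\,\frac{\gamma^2}{\lambda}\cdot\frac{\kappa k^2\log^2(nd)\log(1/\delta)}{\zeta^2n^2\epsilon^2}.$$

**Remark 4.7.** Fix $\kappa$ and $\zeta$, and suppose $\log n=O(\log d)$. In the regime of Theorem 4.4(b), raising $s$ from $(1-\zeta)\kappa k$ to $(1+\zeta)\kappa k$ lowers the minimax risk by a factor $\Omega(k/\log(1/\delta))$.

### 4.2 Results for Specific Models

Suppose the features satisfy $\|\mathbf x_i\|_\infty\le K$, and put $\bar x=\log(nd)/(n\epsilon)$. We assume nothing else about the design.

**Corollary 4.8.** For logistic regression, let $\gamma=K$ and $\kappa=1+K^2/(2\lambda)$. For linear regression with the Huber loss at threshold $B$, let $\gamma=BK$ and $\kappa=1+2K^2/\lambda$. In both models, the following expected excess risks are achievable:

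- $O(\gamma^2\kappa k^4\bar x^2/\lambda)$ with $s=k+1$, under $\epsilon$-DP;
- $O(\gamma^2k^3\bar x^2/\lambda)$ with $s=2k$, under $\epsilon$-DP;
- $O(\gamma^2\kappa k^2\bar x^2\log(1/\delta)/\lambda)$ with $s\ge2\kappa k$, under $(\epsilon,\delta)$-DP with $0<\delta\le1/e$, in polynomial time.

The first threshold already occurs in logistic regression.

**Proposition 4.9.** Let $s=k<d$, $n\epsilon\ge k+2$ and $\delta\le\epsilon/(6k+6)$. Every $(\epsilon,\delta)$-DP mechanism with values in $\Sigma_k$ has expected excess risk at least $c_0/(n\epsilon)$ on some logistic regression dataset. Here $c_0>0$ depends only on $k$, $K$ and $\lambda$.

## 5 Conclusions and Future Work

Extra coordinates reduce the cost of privacy even when computation is free. One of them squares the rate, $s^*$ of them remove the need for smoothness, and a total beyond $\kappa s^*$ lets approximate privacy improve on pure privacy.

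Two questions remain. Above the third threshold, we have not determined the optimal dependence on $\kappa$ or on the logarithms under approximate privacy. Also, Algorithm 1 takes time $(nd)^{O(k)}$. The hardness result of Lin et al. (2026) suggests that polynomial time is out of reach in general, but it may be possible for particular losses.

## A Proofs of the Main Results

### A.1 Proof of Theorem 4.3

We need three lemmas, which are proved in Appendix C. The first replaces the optimality inequality that fails on non-convex sets.

**Lemma A.1.** For every nonempty finite $V$, some point $w$ on a segment between two points of $V$ satisfies $f(v)-f(w)\ge\frac\lambda{18}\|v-w\|^2$ for all $v\in V$.

**Lemma A.2.** Suppose $w\in\mathcal G$ and $G\in\mathbb R$ satisfy $f(v)-f(w)\ge2\nu\|v-w\|^2+G$ for all $v\in V$. If $\mathrm{Compare}(V)$ returns $\hat w$ with gap $Z$, then for all $v\in V$,
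$$f(v)-f(\hat w)\ge\tfrac\nu2\|v-\hat w\|^2+\min\{G/3,3G\}-3Z^2/\nu.$$

The third lemma measures what the extra coordinates can gain near $u\in U$. Define
$$G(u)=\max_{w\in\Sigma_s\cap\mathcal B}\Big\{f(u)-f(w)-\tfrac\lambda2\|u-w\|^2\Big\}\ge0.$$

**Lemma A.3.** Let $u,v\in U$ with $f(v)\le f(u)$, and put $N=\|u-v\|_1$. Then
$$G(u)\ge\frac{\lambda N^2}{32k}-\frac{\gamma rN}{4k}.$$
If $t\ge1$ and Condition 4.2 holds, then also $G(u)\ge\dfrac{\lambda N^2}{32k(1+\kappa r/t)}$.

*Proof of Theorem 4.3.*

**Privacy.** For adjacent datasets, $f_S-f_{S'}$ is $\Delta$-Lipschitz in the $\ell_1$-norm. Hence $\rho_S(I)$ has sensitivity $\Delta$. The left side of (3.1) changes by at most $\sqrt{2s}\Delta\|v-w\|$. The right side increases in $\psi$ with slope at least $\|v-w\|$, and $\psi=0$ when $v=w$. So the score in Algorithm 2 has sensitivity $\sqrt{2s}\Delta$. Lemmas 2.3 and 2.4 give $\epsilon$-DP.

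**Discretization.** Let $e_0=6k\gamma^2/(\lambda n^2)$. On $\mathcal B$, the function $f$ is $2\gamma$-Lipschitz in $\ell_1$, and $2\nu\|v-\cdot\|^2$ is $\gamma$-Lipschitz in $\ell_1$ for each $v\in\mathcal B$. Rounding a point of $\Sigma_s\cap\mathcal B$ toward zero into $\mathcal G$ therefore changes either function, or their sum, by at most $e_0$. A minimizer of $f$ over $\Sigma_k$ lies in $\mathcal B$, by stationarity on its support. Thus a minimizer $u_0$ of $f$ over $U$ has $\mathcal E(u_0)\le e_0$.

**Anchor.** Write $\rho=\rho_S(I)$ for the selected $I$. Let $u\in U_I$ attain the minimum defining $\rho$, and put $N=\|u-u_0\|_1$. Then
$$f(u)\le f(u_0)+\rho N.\tag{A.1}$$
Some class contains $u_0$ and so has score zero. Lemma 2.3 gives $\mathbb E\rho^2\le C\gamma^2r^2\bar x^2$, where $\bar x=\log(nd)/(n\epsilon)$. This also holds for $r=0$, when $\rho=0$.

**Merge.** Let $Z_1,Z_2$ be the gaps in the two calls to Compare, and put $Y_j=3e_0+3Z_j^2/\nu$. Since $|\mathcal G|\le(d(2n^2+1))^{2k}$, we have $\mathbb EY_j\le C\gamma^2k^3\bar x^2/\lambda$.

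Apply Lemma A.1 to $U_I$. The resulting point lies in $\Sigma_s\cap\mathcal B$, and its rounding satisfies the hypothesis of Lemma A.2 with $G=-e_0$. Therefore
$$X:=f(u)-f(\theta^{(1)})+Y_1\ge\tfrac\nu2\|u-\theta^{(1)}\|^2.$$

**Improve.** Let $w$ attain $G(u)$. Then
$$f(\theta^{(1)})-f(w)\ge G(u)+\tfrac\lambda2\|u-w\|^2-X,\qquad2\nu\|\theta^{(1)}-w\|^2\le8X+\tfrac\lambda2\|u-w\|^2.$$
Using either the rounding of $w$ or $\theta^{(1)}$ itself, the hypothesis of Lemma A.2 holds for $V=\{\theta^{(1)}\}$ with $G=[G(u)-9X-e_0]_+$. Since $G/3\ge G/9$, we obtain
$$f(\theta^{(1)})-f(\theta^{(2)})\ge G(u)/9-X-Y_2.$$
Together with the definition of $X$ and (A.1), this gives
$$\mathcal E(\theta^{(2)})\le\rho N-G(u)/9+e_0+Y_1+Y_2.\tag{A.2}$$

Now use Lemma A.3 with $v=u_0$. If $N\le16\gamma r/\lambda$, then $\rho N\le16\gamma r\rho/\lambda$. Otherwise $G(u)\ge\lambda N^2/(64k)$, and maximizing over $N$ gives $\rho N-G(u)/9\le144k\rho^2/\lambda$. When it applies, the second bound of the lemma similarly gives $\rho N-G(u)/9\le72k(1+\kappa r/t)\rho^2/\lambda$. Hence
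$$\rho N-G(u)/9\le\frac C\lambda\Big(k\rho^2+\min\Big\{\gamma r\rho,\frac{\kappa kr}t\rho^2\Big\}\Big).$$
Substitute this into (A.2). The resulting upper bound is nonnegative, and taking its expectation proves the theorem. ∎

### A.2 Proof of Theorem 4.4

The proof hides a good support in a nested sequence of sets. The next lemma says that a short private list can follow this sequence for only a few steps.

**Lemma A.4.** Let $|\mathcal C|=64^H$ with $H\ge1$. Let $\mathcal C=A_0\supset A_1\supset\dots\supset A_H$ be a uniformly random chain with $|A_i|=64^{H-i}$. Suppose a list $\mathcal L\subseteq\mathcal C$ of size at most $M\ge1$ is computed from the chain, and is $(1,\delta')$-DP with respect to changing one $A_i$. Then
$$\frac1H\sum_{i=1}^H\mathbb P[\mathcal L\cap A_i\ne\emptyset]\le\frac{\log_2M+2}H+6H\delta'.$$

Put $g=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. In our datasets each $A_i$ affects $g$ examples, and $gH\le n$. By Lemma 2.4 we may take $\delta'=eg\delta$, so that $6H\delta'\le17n\delta$.

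**Words.** Fix $k$ disjoint blocks of $q=\lfloor d/k\rfloor$ coordinates. A *word* is a vector $z\in\{0,1\}^d$ with one nonzero entry in each block and none elsewhere. At most $k^jq^{k-j}$ words share $j$ or more nonzero coordinates with a given word, and $q/k\ge\sqrt d$. Greedy selection therefore shows that, for each $1\le r'\le k$,

$$\text{there are at least }d^{r'/16}\text{ words with pairwise overlaps at most }r'/8.\tag{A.3}$$

**Hard losses.** Let $b=\beta-\lambda\ge\beta/2$. Define $h_\Gamma(y)=by^2/2$ for $|y|\le\Gamma/b$, and $h_\Gamma(y)=\Gamma|y|-\Gamma^2/(2b)$ otherwise. Take parameters $\eta>0$, $Q\ge1$ and $\Gamma\ge\eta$, and put $a=\eta/(Q\lambda)$. For a nonempty set $A$ of words, let

$$
\phi_{A,\Gamma}(\theta)=-\eta\sum_i\theta_i+\min_{p\in\mathrm{conv}A}\sum_ih_\Gamma(\theta_i-ap_i),\qquad F_{A,\Gamma}=\phi_{A,\Gamma}+\tfrac\lambda2\|\cdot\|^2.
$$

The function $\phi_{A,\Gamma}$ is convex, as a partial minimum of a jointly convex function. Fixing a minimizing $p$ gives a $b$-smooth upper bound that touches it at $\theta$. Hence it is differentiable and $b$-smooth, with $\|\nabla\phi_{A,\Gamma}\|_\infty\le\eta+\Gamma$.

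Let $\sigma=b\lambda a^2/(2\beta)\ge\eta^2/(4Q^2\lambda)$. For $p_i\in[0,1]$, the function $\frac\lambda2y^2-\eta y+h_\Gamma(y-ap_i)$ is minimized at $y=(\eta+bap_i)/\beta$. Indeed, $0\le y-ap_i\le\eta/\beta$ there, so $h_\Gamma$ is in its quadratic range. The minimum value is $-\eta^2/(2\beta)+\sigma(p_i^2-2Qp_i)$.

This has two consequences. First, for each $z\in A$,
$$F_{A,\Gamma}\Big(\frac{\eta+ba}\beta z\Big)\le F_0:=-\frac{k\eta^2}{2\beta}+\sigma k(1-2Q).\tag{A.4}$$
Second, if $\mathrm{supp}(\theta)\subseteq T$ and $|T|=s$, then
$$
\frac{F_{A,\Gamma}(\theta)-F_0}\sigma\ge\min_{p\in\mathrm{conv}A}\Big[2Qp(T^c)+\|p_T\|^2+\frac1\sigma\sum_{i\notin T}h_\Gamma(ap_i)\Big]-k-\frac{tQ^2}{\kappa-1}.\tag{A.5}
$$
Below, $T$ is the support of the mechanism's output, padded to size $s$ by a fixed rule.

*Proof of Theorem 4.4.* We bound the two terms of $\Phi$ separately.

**Step 1: the first term in (a).** We use a packing argument (Hardt and Talwar, 2010). Take a set $\mathcal C$ from (A.3) with $r'=k$, and let $N=\lfloor\log(|\mathcal C|/2)/\epsilon\rfloor$. Then $ck\log d/\epsilon\le N\le n$.

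For $z\in\mathcal C$, give $N$ examples the loss $-\gamma\langle z,\theta\rangle$ and the others the zero loss. The excess risk is $\frac\lambda2\|\theta-a_0z\|^2$, where $a_0=\gamma N/(\lambda n)$. The balls of radius $a_0\sqrt k/2$ around the points $a_0z$ are disjoint. One of them has probability at most $1/|\mathcal C|$ on the all-zero dataset, and hence at most $1/2$ on its own dataset. The risk on that dataset is at least $\lambda a_0^2k/16\ge c\gamma^2k^3x^2/\lambda$.

**Step 2: the first term in (b).** Let $j=\lceil\zeta k/8\rceil$ and $H=\lfloor\frac j4\log_{64}d\rfloor$. Then $c\zeta k\log d\le H\le k\log d$. Draw a family $\mathcal C$ of $64^H\le d^{j/4}$ independent uniform words, treating repetitions as distinct members. Define
$$\mathcal L(T)=\{z\in\mathcal C:z(T)\ge j\}.$$

For fixed $T$, the variable $z(T)$ is a sum of independent indicators with total mean at most $s/q\le d^{-1/2}$. So $\mathbb P[z(T)\ge j]\le d^{-j/2}$. The probability that some $s$-set $T$ has $|\mathcal L(T)|\ge5s$ is at most $d^s(d^{-j/4})^{5s}<1$. Fix a family for which no such $T$ exists.

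Draw a chain as in Lemma A.4. Set $Q=1$ and $\eta=\gamma gH/(2n)$. For each $i\in[H]$, give $g$ examples the loss $\frac n{gH}\phi_{A_i,\eta}$. Give the other examples the zero loss. Condition 4.1 holds, and $f_S=\frac1H\sum_iF_{A_i,\eta}$ is $\beta$-smooth. Applying (A.4) to the word in $A_H$ gives $\min_{\Sigma_k}f_S\le F_0$.

The assumption $s\le(1-\zeta)\kappa k$ implies $t/(\kappa-1)\le(1-\zeta)k$. If $\mathcal L(T)\cap A_i=\emptyset$, then every $p\in\mathrm{conv}A_i$ has $p(T^c)\ge(1-\zeta/8)k$. In all cases, (A.5) therefore gives
$$F_{A_i,\eta}(\theta)-F_0\ge\sigma k\Big(\frac{3\zeta}4-2\cdot\mathbf 1\{\mathcal L(T)\cap A_i\ne\emptyset\}\Big).$$
Under the assumptions of (b), the bound in Lemma A.4 with $M=5s$ is at most $\zeta/8$. Averaging over the chain and the mechanism yields
$$\mathbb E\,\mathcal E_S\ge\sigma k\zeta/2\ge c\zeta^3\gamma^2k^3x^2/\lambda.$$

**Step 3: the second term, in both parts.** Assume $r\ge1$ and put $\chi=t/(\kappa r)$. If $\chi>1/1040$, the second term of $\Phi$ is at most $1040$ times the first, and we are done. So assume $\chi\le1/1040$.

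By (A.3), choose a set $\mathcal C$ of $64^H$ words with overlaps at most $r/8$, where $H=\lfloor\frac r{16}\log_{64}d\rfloor$. Since $d\ge C$, we have $H\ge12$. Set
$$Q=16,\qquad\Gamma=\eta k/r,\qquad\mathcal L(T)=\{z\in\mathcal C:z(T^c)<k/8\}.$$
Three listed words would cover more than $21k/8-3r/8>s$ coordinates of $T$, so $|\mathcal L(T)|\le2$. Similarly, two listed words force $s>13k/8$, and hence $k<2t$. Note also that $tQ^2/(\kappa-1)\le512\chi k$.

We claim that the extra coordinates gain little on $F_{\mathcal C,\Gamma}$:
$$F_{\mathcal C,\Gamma}(\theta)-F_0\ge-520\sigma\chi k\qquad\text{for all }\theta\in\Sigma_s.\tag{A.6}$$

Let $z_1$ minimize $z(T^c)$ over $\mathcal C$, and let $z_2$ be the other listed word if there is one. Write $p\in\mathrm{conv}\,\mathcal C$ as a mixture with weight $\pi_1$ on $z_1$, weight $\pi_2$ on $z_2$, and total weight $\pi_3$ on the remaining words. Take $\pi_2=0$ if $z_2$ does not exist. Since $p(T^c)\ge\|p_{T^c}\|^2$,
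$$2Qp(T^c)+\|p_T\|^2\ge31p(T^c)+\|p\|^2\ge\tfrac{31}8\pi_3k+\pi_1^2k\ge k-2\pi_2k.$$

If $\pi_2=0$, the bracket in (A.5) is thus at least $k$. Otherwise $k<2t$, and
$$z_1(T^c)+z_2(T^c)\ge(2k-r/8)-s=7r/8.$$
So $z_2(T^c)\ge r/4$. Using $h_\Gamma(y)\ge\min\{by^2/2,\Gamma|y|/2\}$, we get
$$\frac1\sigma\sum_{i\notin T}h_\Gamma(ap_i)\ge\min\{\kappa r\pi_2^2/4,\ 4k\pi_2\}.$$
Minimizing over $\pi_2$ shows that the bracket is at least $k-4k^2/(\kappa r)\ge k-8\chi k$. This proves (A.6).

For nonempty $A\subseteq\mathcal C$, inequality (A.5) also gives
$$F_{A,\eta}(\theta)-F_0\ge\sigma k\big(4\cdot\mathbf 1\{\mathcal L(T)\cap A=\emptyset\}-1-512\chi\big).\tag{A.7}$$

Now let $y=gH/n$, so that $crx\le y\le rx$. Choose
$$\alpha=\max\{1040\chi,\ ky/r\}\le1,\qquad\eta=\frac{\gamma y}{4\alpha}.$$
Draw a chain in $\mathcal C$. Give every example the loss $(1-\alpha)\phi_{\mathcal C,\Gamma}$. For each $i\in[H]$, add $(\alpha/y)\phi_{A_i,\eta}$ to a separate group of $g$ examples. Each of the two summands has gradient bounded by $\gamma/2$ in $\ell_\infty$. The objective
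$$f_S=(1-\alpha)F_{\mathcal C,\Gamma}+\frac\alpha H\sum_iF_{A_i,\eta}$$
is $\beta$-smooth, and $\min_{\Sigma_k}f_S\le F_0$ by (A.4).

The bound in Lemma A.4 with $M=2$ is at most $1/2$. By (A.6) and (A.7),
$$
\mathbb E\,\mathcal E_S\ge\sigma k(\alpha-520\chi)\ge\frac{\sigma k\alpha}2\ge c\,\frac{\gamma^2ky^2}{\lambda\alpha}.
$$
By the choice of $\alpha$, this is at least a constant times $\frac{\gamma^2}\lambda\min\{r^2x,\ \kappa kr^3x^2/t\}$. Combining this with Step 1 proves (a), and combining it with Step 2 proves (b). ∎

### A.3 Proof of Theorem 4.6

Let $E(\theta)=\Psi(\theta)-\min_{\Sigma_k}f$. The key fact is that a single coordinate always makes progress, however many nonzero entries the iterate has.

**Lemma A.5.** If $\theta\in\xi\mathbb Z^d$ and $E(\theta)>0$, then some $v\in\{\pm e_1,\dots,\pm e_d\}$ satisfies
$$E(\theta+\xi v)\le E(\theta)-\xi\sqrt{\mu E(\theta)}+\beta\xi^2/2.$$

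*Proof of Theorem 4.6.*

**Privacy and running time.** Each score has sensitivity $\Delta$, because $\omega$ does not depend on the data. In Lemma 2.4 we have $\varrho\le m\epsilon_\circ^2=\epsilon^2/(9\log(1/\delta))$, which gives $(\epsilon,\delta)$-DP. The rounding is post-processing. If $j_*\ge1$, then $4^{j_*}\le E_0/E_*\le n^2/m$. So $j_*\le\log_2n$, and there are at most $n^2$ selections.

**Descent.** By Lemma 2.3 and the choice of $E_*$, with probability at least $1-n^{-2}$, every selection in every phase $j$ has gap at most $\frac14\sqrt{\mu E_j}$. Assume this event.

The step size halves between phases, so $\theta\in\xi_j\mathbb Z^d$ throughout phase $j$. If $E(\theta)\ge E_j$, Lemma A.5 shows that a step reduces $E$ by at least
$$\xi_j\sqrt{\mu E_j}\Big(1-\frac14-\frac14\Big)=\frac{\mu E_j}{4\beta}.$$
If $E(\theta)<E_j$, the candidate $v=0$ shows that $E$ rises by at most $\mu E_j/(8\beta)\le E_j$. A phase that starts with $E\le8E_j=2E_{j-1}$ therefore ends with $E\le2E_j$. Since $E(0)\le k\gamma^2/(2\lambda)$, the final iterate has $E\le2E_{j_*}\le8E_*$.

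On every outcome, $\|\theta\|_1\le m\sum_j\xi_j\le Ck\gamma/(\lambda\sqrt\zeta)$. Since $\omega(\theta)\le\|\theta\|_1^2/2$, we always have $E(\theta)\le Ck^2\gamma^2/(\zeta\lambda)$. The failure event thus contributes at most $CE_*$ to the expectation, and $\mathbb E\,E(\theta)\le CE_*$.

**Rounding.** If $\tau=0$, then $\theta\in\Sigma_k$ and $\Psi(\theta)=f(\theta)$. Otherwise, put $\kappa'=(1+\zeta)\kappa=\beta/\lambda'$. Identity (C.1) below gives $\sum_ip_i\le\kappa'k\le s$, so the output is $s$-sparse. Whenever $p_i<1$,
$$\theta_i^2(1/p_i-1)=|\theta_i|(\tau/\kappa'-|\theta_i|)\le|\theta_i|(\tau-|\theta_i|)/\kappa'.$$
Lemma 2.5 now gives $\mathbb E[f(\hat\theta)\mid\theta]\le f(\theta)+\lambda'\omega(\theta)=\Psi(\theta)$. Hence $\mathbb E\,\mathcal E(\hat\theta)\le CE_*$, which is the stated bound. ∎

## B Proofs of Specific Examples

### B.1 Proof of Corollary 4.8

For $v\in\Sigma_2$, we have $\langle\mathbf x_i,v\rangle^2\le2K^2\|v\|^2$. The derivative of the scalar logistic loss is bounded by $1$ and is $\frac14$-Lipschitz. The derivative of the Huber loss is bounded by $B$ and is $1$-Lipschitz. This verifies Conditions 4.1 and 4.2. Apply Theorem 4.3, and Theorem 4.6 with $\zeta=1$. ∎

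### B.2 Proof of Proposition 4.9

Let $\ell(y)=\log(1+e^{-y})$ and
$$D(\pi)=\max_y\{\pi(\ell(0)-\ell(Ky))-\lambda y^2/2\}.$$
This function is convex, with $D(0)=0$ and $D(\pi)>0$ for $\pi>0$.

For each $j\le k+1$, take $\lfloor n/(k+2)\rfloor$ examples with feature $Ke_j$ and label $1$. Each group is a fraction $\pi\ge\pi_0:=1/(2k+4)$ of the data. Give the remaining examples feature zero. There are at least $g=\lfloor1/\epsilon\rfloor$ of them.

Some coordinate $j\le k+1$ is zero in the output with probability at least $1/(k+1)$. Replace $g$ of the zero examples by $(Ke_j,1)$. By Lemma 2.4, coordinate $j$ is still zero with probability at least $1/(2e(k+1))$. The objective is separable, so on this event the excess risk is at least
$$D(\pi+g/n)-D(\pi)\ge\frac gn\cdot\frac{D(\pi_0)}{\pi_0}.$$
The excess risk is always nonnegative because $s=k$, and the claim follows. ∎

## C Proofs of Additional Lemmas

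### C.1 Proof of Lemma 2.5

Start from $y=p$. While two entries $y_i,y_j$ are fractional, move along $e_i-e_j$ to one of the two endpoints of the feasible segment in $[0,1]^J$, with probabilities that preserve the mean. If one fractional entry remains, round it to $0$ or $1$, again preserving the mean. The final $y$ has at most $\lceil p(J)\rceil$ ones.

Throughout, set $w_i=z_iy_i/p_i$ on $J$ and $w_i=z_i$ elsewhere. These vectors form a martingale that starts at $z$ and has $2$-sparse increments. Apply pairwise smoothness at each step. The linear terms have mean zero, and the expected squared increments sum to $\mathbb E\|w-z\|^2=\sum_{i\in J}z_i^2(1/p_i-1)$. ∎

### C.2 Proof of Lemma A.1

Let $v_0$ minimize $f$ over $V$, and let $w$ minimize $f$ over the union of the segments $[v_0,v]$ with $v\in V$. Fix $v\in V$ and put $D=f(v)-f(w)$.

The point $w$ minimizes the $\lambda$-strongly convex function $f$ on a segment containing $v_0$. Hence $\frac\lambda2\|v_0-w\|^2\le f(v_0)-f(w)\le D$. Also,
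$$f(w)\le f\big(\tfrac{v+v_0}2\big)\le f(v)-\tfrac\lambda8\|v-v_0\|^2.$$
Therefore $\|v-w\|\le(\sqrt2+\sqrt8)\sqrt{D/\lambda}=\sqrt{18D/\lambda}$. ∎

### C.3 Proof of Lemma A.2

Let $\psi_0=\sqrt{4\nu G/5}$ if $G\ge0$, and $\psi_0=-\sqrt{\nu|G|}$ otherwise. In both cases, $\psi_0R+\psi_0|\psi_0|/\nu\le\nu R^2+G$ for all $R\ge0$. So $w$ has score at least $\psi_0$, and $\hat w$ has score at least $\psi_1=\psi_0-Z$. With $R=\|v-\hat w\|$,
$$f(v)-f(\hat w)\ge\nu R^2+\psi_1R+\frac{\psi_1|\psi_1|}\nu\ge\frac\nu2R^2+\frac{[\psi_1]_+^2}\nu-\frac{3[-\psi_1]_+^2}{2\nu}.$$
If $G\ge0$, use $[\psi_1]_+^2\ge\psi_0^2/2-Z^2$ and $[-\psi_1]_+\le Z$. If $G<0$, use $\psi_1^2\le2\nu|G|+2Z^2$. ∎

### C.4 Proof of Lemma A.3

Put $R=\|u-v\|$, so that $R^2\ge N^2/(2k)$. Let $J=\mathrm{supp}(v)\setminus\mathrm{supp}(u)$ and $\tilde f=f+\frac\lambda2\|\cdot-u\|^2$. For $a\in[0,1]$ and $z=u+a(v-u)$, strong convexity gives
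$$\tilde f(z)\le f(u)-\tfrac\lambda2aR^2+\lambda a^2R^2.$$

For the first bound, take $a=1/4$. Obtain $w\in\Sigma_s\cap\mathcal B$ by deleting all entries of $z_J$ except the $t$ largest in magnitude. Since $|J|\le k$, the deleted entries have $\ell_1$-norm at most $rN/(4k)$. Deleting them increases neither $\|\cdot\|^2$ nor $\|\cdot-u\|^2$. Thus
$$\tilde f(w)\le f(u)-\lambda R^2/16+\gamma rN/(4k).$$

For the second bound, put $\alpha=1+\kappa r/t$ and $a=1/(4\alpha)$. Apply Lemma 2.5 to $z$, with $p_i=t/k$ on $J$. The result $w$ lies in $\Sigma_s$. It also lies in $\mathcal B$, because $ak/t\le1/4$. Since $\tilde f$ is pairwise $2\beta$-smooth,
$$\mathbb E\tilde f(w)\le\tilde f(z)+\beta a^2R^2\frac rt\le f(u)-\tfrac\lambda2aR^2+\lambda\alpha a^2R^2=f(u)-\frac{\lambda R^2}{16\alpha}.$$
Some outcome $w$ attains this bound. ∎

### C.5 Proof of Lemma A.4

The *level* of $z\in\mathcal C$ is the largest $i$ with $z\in A_i$. Give each listed element of level $i$ the weight $2^i$. Let $P_i$ be the fraction of the list's total weight at level $i$, with $P_i=0$ for an empty list. Put $a_i=\mathbb EP_i$ and $A_{H+1}=\emptyset$.

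Fix $i\in[H]$. Resample $A_i$ conditionally on the other sets, and run the mechanism on the new chain to get a list $\mathcal L'$. Let $P_j'$ be the weight fractions of $\mathcal L'$, computed with the levels of the *original* chain. Privacy, applied conditionally on both chains, gives
$$a_i\le e\,\mathbb EP_i'+\delta',\qquad\mathbb E(P_i'+P_{i-1}')\le e(a_i+a_{i-1})+\delta'.$$

Now condition on $\mathcal L'$ and on all sets other than $A_i$. Each element of $A_{i-1}\setminus A_{i+1}$ belongs to $A_i$ with probability at most $1/64$. Let $X=2^{i-1}|\mathcal L'\cap(A_{i-1}\setminus A_{i+1})|$, and let $Y$ be the weight of the rest of $\mathcal L'$. Both are fixed under the conditioning.

For a nonempty list, the conditional mean of $P_i'$ is at most $\frac1{32}\frac X{X+Y}$, while $P_i'+P_{i-1}'\ge\frac X{X+Y}$. Hence $\mathbb EP_i'\le\frac1{32}\mathbb E(P_i'+P_{i-1}')$. Since $e^2/32<1/4$,
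$$a_i\le\tfrac14(a_i+a_{i-1})+2\delta'.$$
It follows that $a_i\le a_{i-1}/2+3\delta'$, and so $a_i\le2^{-i}+6\delta'$.

Let $i_{\max}$ be the highest level in $\mathcal L$, or $0$ if the list is empty. It equals the number of $i\in[H]$ with $\mathcal L\cap A_i\ne\emptyset$. For a nonempty list, the normalized weights have entropy at most $\log_2M$ bits. Their mean level plus their entropy equals the base-two logarithm of the total weight, which is at least $i_{\max}$. Thus $i_{\max}\le\log_2M+\sum_iiP_i$. Taking expectations gives $\mathbb Ei_{\max}\le\log_2M+2+6H^2\delta'$. ∎

### C.6 Proof of Lemma A.5

**Properties of the penalty.** Write $\tau=\tau(\theta)$, $z_i=\min\{|\theta_i|,\tau\}$ and $y_i=\tau-z_i$. Then $\omega(\theta)=\frac12\sum_iy_iz_i$.

We have $\sum_iz_i\ge k\tau$. This is immediate if at least $k$ entries exceed $\tau$ in magnitude. Otherwise it follows by using the set of those entries in the definition of $\tau$. Conversely, a minimizing set $B$ gives $\sum_iz_i\le|B|\tau+\|\theta_{B^c}\|_1=k\tau$. Therefore
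$$\sum_iz_i=k\tau,\qquad|\theta_i|\ge\tau\ \text{ on }B,\qquad|\theta_i|\le\tau\ \text{ off }B.\tag{C.1}$$
In particular, $2\omega(\theta)=\|\theta_{B^c}\|_1^2/(k-|B|)-\|\theta_{B^c}\|^2$.

Vary $|\theta_i|$ with the other entries fixed. Then $\tau$ is a minimum of finitely many affine functions with slopes in $[0,1]$. On each piece, the last formula shows that $\omega$ has derivative $[\tau-|\theta_i|]_+$. This derivative is continuous and nonincreasing. Hence $\omega$ is concave in $|\theta_i|$, with derivative $y_i$ at the current point.

Finally, $\omega$ vanishes on $\Sigma_k$, because there $\tau$ is at most the $k$-th largest magnitude.

**A random step.** Let $u$ minimize $f$ over $\Sigma_k$, and let $P\supseteq\mathrm{supp}(u)$ have size $k$. Put $h=u-\theta$, which is nonzero because $E(u)=0$. Choose $v=\mathrm{sign}(h_i)e_i$ with probability $|h_i|/\|h\|_1$.

If $i\notin P$, the step reduces $|\theta_i|$ by exactly $\xi$, since $\theta\in\xi\mathbb Z^d$. If $i\in P$, it raises $|\theta_i|$ by at most $\xi$. Smoothness of $f$ and the concavity above give
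$$\mathbb E\Psi(\theta+\xi v)-\Psi(\theta)\le\frac{\xi D}{\|h\|_1}+\frac{\beta\xi^2}2,\tag{C.2}$$
where
$$D=\langle\nabla f(\theta),h\rangle+\lambda'\Big(\sum_{i\in P}y_i|h_i|-\sum_{i\notin P}y_iz_i\Big).$$

Strong convexity gives $\langle\nabla f(\theta),h\rangle\le-E(\theta)+\lambda'\omega(\theta)-\frac\lambda2\|h\|^2$. By (C.1), $\sum_{i\in P}y_i=\sum_{i\notin P}z_i$, and so
$$\omega(\theta)-\sum_{i\notin P}y_iz_i=\frac12\sum_{i\notin P}z_i^2-\frac12\sum_{i\in P}y_i^2.$$
Let $W^2=\sum_{i\in P}(y_i-|h_i|)^2$. Since $z_i\le|h_i|$ off $P$,
$$D\le-E(\theta)-\frac{\lambda-\lambda'}2\|h\|^2-\frac{\lambda'}2W^2\le-E(\theta)-\frac{\zeta\lambda}4(\|h\|^2+W^2).$$

Outside $P\cup B$ we have $|h_i|=z_i$. Hence
$$\|h\|_1\le\sqrt{2k}\|h\|+\sum_{i\in P}y_i\le\sqrt k\big((1+\sqrt2)\|h\|+W\big),$$
and $\|h\|_1^2\le7k(\|h\|^2+W^2)$. It follows that
$$D\le-E(\theta)-\tfrac\mu4\|h\|_1^2\le-\|h\|_1\sqrt{\mu E(\theta)}.$$
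Substituting this into (C.2) shows that some outcome $v$ satisfies the claim. ∎
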